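# Stochastic Gradient Descent Can Learn Modes Out of Order, and Forget Them, in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corlouer et al. (2026) study stochastic gradient descent (SGD) on deep linear networks whose weights are assumed to stay balanced and aligned. They conclude that noise changes the timing of saddle-to-saddle learning but not the order of the modes. We determine how far this conclusion extends when balance and alignment are imposed only at initialization. At every depth $L\ge3$, we construct examples in which gradient flow learns the modes in order, while online SGD learns the third mode before the second. SGD then rests at a saddle that gradient flow never approaches, and forgets the third mode entirely as it learns the second. The inputs are Gaussian, the labels are noiseless, and the learning rate is of order $\varepsilon^{L-2}$, where $\varepsilon\to0$ is the initialization scale. In this scaling the threshold is sharp: the inversion can occur when $s_2/s_3<L/2$ and, apart from ties between escape times, cannot occur when $s_2/s_3>L/2$. We also determine the time spent at the extra saddle up to a bounded error.

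## 1 Introduction

From a small initialization, gradient flow on a deep linear network (DLN) learns the singular modes of a teacher matrix one at a time, strongest first. Corlouer et al. (2026) ask whether minibatch noise changes this picture. Assuming balance and alignment at all times, they reduce a diffusion model of SGD to independent scalar equations, one per mode. Without label noise, a fully learned mode is an absorbing state of its equation. They conclude that SGD preserves the order of learning, and ask when the *golden path* hypothesis of Vyas et al. (2023) holds. That hypothesis says that online SGD follows a noisy version of the gradient-flow path.

For gradient flow, it is enough to assume balance and alignment at initialization. The natural improvement would be to prove the same conclusions for SGD under this weaker assumption, at least for small learning rates. We show that they then fail, and we identify the spectral gap that restores the order. Our results concern discrete SGD, with no diffusion approximation.

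### 1.1 Contributions

1. **SGD changes the sequence of saddles.** Label each saddle by its set of learned modes. From the same initialization, gradient flow visits $\{1\},\{1,2\},\{1,2,3\}$, while SGD visits $\{1\},\{1,3\},\{1,2\}$ with probability tending to one. Examples exist at every depth $L\ge3$. At large depth, every layer can start at $\varepsilon I$.

2. **A learned mode can be forgotten.** The third mode reaches its target, stays there for a diverging time, and returns to zero. We compute the length of the stay.

3. **The threshold is $L/2$.** In the scaling studied here, noise can make a mode precede one that is stronger by any factor below $L/2$, and by no factor above it.

### 1.2 Related work

#### 1.2.1 Order of learning in DLNs

The modewise solution of gradient flow is due to Saxe et al. (2014). Incremental learning at greater depth was developed by Arora et al. (2019), Gissin et al. (2020), Li, Luo and Lyu (2021), and Jacot et al. (2021). A sufficiently lopsided diagonal initialization reorders the modes even under gradient flow. We exclude this, so the inversions below are caused by noise.

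#### 1.2.2 Effects of SGD noise

Noise can make a saddle attractive (Chen et al., 2023; Ziyin et al., 2023). With weight decay, it can lower the rank of the network (Wang and Jacot, 2023). Schmid and Murray (2026) model finite-step corrections to two-layer learning curves. Zhao et al. (2026) separate small-step SGD from gradient flow in a ReLU model through rare gate disagreements. We know of no earlier proof that minibatch noise alone reorders the modes of a DLN with Gaussian inputs.

#### 1.2.3 Slow drifts near critical points

SGD breaks the conservation of balance (Kunin et al., 2021; Ziyin et al., 2024). The closest work on the mechanism is Pashakhanloo and Zavatone-Veth (2026), who derive the growth of the decoder in a narrow two-layer autoencoder. Equation (2) below is a deep counterpart of their drift. Noise-driven rotation of representations appears in Pashakhanloo and Koulakov (2023). Our averaging uses the perturbed test function method (Kushner, 1984), in the spirit of Katzenberger (1991) and Li, Wang and Arora (2022).

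## 2 Preliminaries

### 2.1 Online SGD update

The network is $W=W_L\cdots W_1$, with $3\times3$ layers and $L\ge3$. The teacher is
$$M=\operatorname{diag}(s_1,s_2,s_3),\qquad 1=s_1>s_2>s_3>0 .$$
Put $\rho=s_2/s_3$ and $R=s_2^2+s_3^2$. The mode amplitudes are $w_\alpha=W_{\alpha\alpha}$.

Each step draws $b$ fresh inputs $X_i\sim N(0,I)$ with labels $MX_i$. With $H=b^{-1}\sum_iX_iX_i^\top$, SGD on the squared loss is
$$W_l\leftarrow W_l+\eta V_l,\qquad V_l=W_{>l}^\top(M-W)H\,W_{<l}^\top. \tag{1}$$
Here $W_{>l}=W_L\cdots W_{l+1}$ and $W_{<l}=W_{l-1}\cdots W_1$. We use the same notation for other products. Step $k$ corresponds to time $t=\eta k$.

### 2.2 Mode dynamics during gradient flow

Start every layer at $\varepsilon\operatorname{diag}(d_1,d_2,d_3)$, with $d_\alpha>0$. Under gradient flow the layers remain equal and diagonal, and each entry solves $\dot u=(s_\alpha-u^L)u^{L-1}$. Thus $w_\alpha$ increases monotonically. In the slow time $\tau=\varepsilon^{L-2}t$, as $\varepsilon\to0$, it jumps from $0$ to $s_\alpha$ at
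$$\tau_\alpha=\frac{d_\alpha^{2-L}}{(L-2)s_\alpha}.$$

### 2.3 Assumptions

**(A1) Balanced and aligned initialization.** Every layer starts at $\varepsilon\operatorname{diag}(d_1,d_2,d_3)$.

**(A2) Gradient flow learns in order.** We have $\tau_1<\tau_2<\tau_3$.

**(A3) Vanishing learning rate.** We have $\eta/b=\kappa\varepsilon^{L-2}$ for a constant $\kappa>0$.

All limits are taken as $\varepsilon\to0$, with $L,M,b,\kappa$ and the $d_\alpha$ fixed.

## 3 Modewise equations on the plateau

Once the first mode is learned, the residual of the other modes keeps it fluctuating. These fluctuations act back on the unlearned modes. For $\tau\ge\tau_1$ and $\alpha=2,3$, consider
$$\frac{d}{d\tau}\big(g^{2-2L}-g^2\big)=\kappa Rg^{2L-2},\qquad \Gamma=\frac\kappa2g^{2L-4}, \tag{2}$$
$$\boxed{\ \dot p_\alpha=s_\alpha c_\alpha p_\alpha^{L-2},\qquad \dot c_\alpha=s_\alpha p_\alpha^{L-1}-s_\alpha^2\,\Gamma c_\alpha\ } \tag{3}$$
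with initial values
$$g(\tau_1)=1,\qquad p_\alpha(\tau_1)=c_\alpha(\tau_1)=\big[(L-2)s_\alpha(\tau_\alpha-\tau_1)\big]^{-1/(L-2)}.$$
In each of the first $L-1$ layers, mode $1$ has weight $g$ and mode $\alpha$ has weight $\varepsilon p_\alpha$. In the last layer, the weights are $g^{1-L}$ and $\varepsilon c_\alpha$. Let $T_\alpha$ be the blow-up time of $p_\alpha$.

**Proposition 3.1 (Plateau limit).** *Assume (A1)–(A3), and let $S$ be the Schur complement of $W_{11}$ in $W$. Uniformly on compact subsets of $\tau_1<\tau<\min(T_2,T_3)$, in probability,*
$$W\to\operatorname{diag}(1,0,0),\qquad \varepsilon^{-L}S\to\operatorname{diag}\big(c_2p_2^{L-1},\,c_3p_3^{L-1}\big).$$

The proof is in Appendix E. In (3), the gradient is proportional to $s_\alpha$, but the damping is proportional to $s_\alpha^2$. Noise can therefore remove the advantage of the stronger mode.

**Proposition 3.2 (Which mode escapes first).** *Both $T_2$ and $T_3$ are finite.*

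1. *For all small $\kappa$, we have $T_2<T_3$.*
2. *If $s_3(\tau_3-\tau_1)<s_2(\tau_2-\tau_1)$, then $T_3<T_2$ for all large $\kappa$.*
3. *Let $d_1=d_2=d_3=1$ and $\kappa=\kappa_0(L-2)$, and put*
$$\kappa^*(s)=\frac{2/s+4R/s^3}{1-s}.$$
*If $\kappa^*(s_2)<\kappa_0<\kappa^*(s_3)$, then $T_3<T_2$ for all large $L$.*

The proof is in Appendix A.

## 4 SGD noise changes the order of learning

Escaping first does not guarantee being learned first, because the growing weights may turn toward the stronger mode. The main result decides when they do.

For $I\subset\{1,2,3\}$, let $M_I=\sum_{\alpha\in I}s_\alpha e_\alpha e_\alpha^\top$. Fix any tolerance $\iota\in(0,s_3/4)$, and let $t_I$ be the first time at which $\|W-M_I\|_F\le\iota$.

**Proposition 4.1 (Inversion and forgetting).** *Assume (A1)–(A3) and $T_2\ne T_3$. In probability, $\varepsilon^{L-2}t_{\{1\}}\to\tau_1$ and $\varepsilon^{L-2}t_{\{1,2\}}\to\min(T_2,T_3)$.*

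*(i) If $T_3<T_2$ and $\rho<L/2$, then $t_{\{1\}}<t_{\{1,3\}}<t_{\{1,2\}}$ with probability tending to one, and $\sup_{t\le t_{\{1,3\}}}|w_2|\to0$ in probability. Moreover,*
$$\boxed{\ t_{\{1,2\}}-t_{\{1,3\}}=\frac{L/2-s_2/s_3}{(s_2-s_3)\,s_3^{1-2/L}}\,\log\frac1\varepsilon+O_P(1)\ }$$
*and $W$ is within $\iota$ of $M_{\{1,3\}}$ for all but $O_P(1)$ of this interval.*

*(ii) If $\rho>L/2$, or if $T_2<T_3$, then $\sup_{t\le t_{\{1,2\}}}|w_3|\to0$ in probability.*

The proof occupies Appendices B–F. The threshold arises as follows. Over the plateau, fluctuations of mode $1$ rotate the unlearned modes by a random angle of order $\sqrt\eta\asymp\varepsilon^{L/2-1}$. While the weights of mode $3$ grow from $\varepsilon$ to order one, this angle is multiplied by $\varepsilon^{1-\rho}$. The resulting angle $\varepsilon^{L/2-\rho}$ tends to zero exactly when $\rho<L/2$.

Propositions 3.2 and 4.1 give the following instances of case (i).

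- **Every teacher with $\rho<L/2$.** Choose the $d_\alpha$ so that $\tau_3$ is slightly larger than $\tau_2$, and take $\kappa$ large.
- **Depth four.** Take the singular values $(1,0.7,0.4)$ used by Corlouer et al., and $d=(1,1,5/4)$. Then $(\tau_1,\tau_2,\tau_3)=(1/2,5/7,4/5)$ and $\rho=7/4<2$. The condition in Proposition 3.2(2) reads $0.12<0.15$, so every large $\kappa$ works.
- **Identity initialization.** For the same teacher, $\kappa^*(0.7)<35$ and $\kappa^*(0.4)>76$. Hence $W_l=\varepsilon I$ and $\kappa=50(L-2)$ work at every large depth. Since $\kappa^*$ decreases on $(0,1/2]$, every teacher with $s_2\le1/2$ also gives such an example, however large $\rho$ is.

The limiting gradient-flow path is the polygon through $0$, $M_{\{1\}}$, $M_{\{1,2\}}$ and $M$. Its distance from $M_{\{1,3\}}$ is $s_3$. In these examples, no change of time makes SGD follow that path.

## 5 Discussion

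The assumption that balance and alignment persist cannot be replaced by the same assumption at initialization. The resulting coupling between modes is small at each step. Over a plateau, it changes which feature is learned next and whether that feature is kept.

**Limitations.** The results are asymptotic, concern three modes and aligned initializations, and are not accompanied by experiments. Sharpness is proved within the scaling (A3). We do not treat $T_2=T_3$ or $\rho=L/2$, and we do not follow the trajectory beyond $M_{\{1,2\}}$.

**Future directions.** We expect a generic initialization to supply enough misalignment to restore the order, but have not proved this. With more modes, it is open whether one feature can be learned and forgotten many times.

## References

- Arora, Cohen, Hu, Luo (2019). Implicit regularization in deep matrix factorization. NeurIPS.
- Chen, Kunin, Yamamura, Ganguli (2023). Stochastic collapse. arXiv:2306.04251.
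- Corlouer, Semler, Strang, Gietelink Oldenziel (2026). Stochastic gradient descent in the saddle-to-saddle regime of deep linear networks. arXiv:2604.06366.
- Gissin, Shalev-Shwartz, Daniely (2020). The implicit bias of depth. ICLR.
- Hall, Heyde (1980). *Martingale Limit Theory and Its Application*.
- Jacot, Ged, Şimşek, Hongler, Gabriel (2021). Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.
- Katzenberger (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab. 19.
- Kunin, Sagastuy-Brena, Ganguli, Yamins, Tanaka (2021). Neural mechanics. ICLR.
- Kushner (1984). *Approximation and Weak Convergence Methods for Random Processes*.
- Li, Luo, Lyu (2021). Towards resolving the implicit bias of gradient descent for matrix factorization. ICLR.
- Li, Wang, Arora (2022). What happens after SGD reaches zero loss? ICLR.
- Pashakhanloo, Koulakov (2023). Stochastic gradient descent-induced drift of representation in a two-layer neural network. ICML.
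- Pashakhanloo, Zavatone-Veth (2026). Broken scale symmetries in undercomplete linear autoencoders. arXiv:2610.03640.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22.
- Saxe, McClelland, Ganguli (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR.
- Schmid, Murray (2026). Stochastic learning flow. arXiv:2611.00473.
- Vyas, Morwani, Zhao, Kaplun, Kakade, Barak (2023). Beyond implicit bias. arXiv:2306.08590.
- Wang, Jacot (2023). Implicit bias of SGD in $L_2$-regularized linear DNNs. arXiv:2305.16038.
- Zhao, Zhang, Dai, Wu, Zhu, Che (2026). Rare gate disagreements can limit plasticity. arXiv:2610.11475.
- Ziyin, Li, Galanti, Ueda (2023). Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.
- Ziyin, Wang, Li, Wu (2024). Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193.

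## A Escape times; proof of Proposition 3.2

Drop the index $\alpha$, and put $m=p^{2-L}$, $v=c/p$ and $m_0=m(\tau_1)$. Then
$$\dot m=-(L-2)sv,\qquad \dot v=s(1-v^2)/m-s^2\Gamma v. \tag{4}$$
Hence $\exp(-s^2\int_{\tau_1}^\tau\Gamma)\le v\le1$, and $T$ is the time at which $m$ reaches zero. Since $\Gamma\le\kappa/2$, we get $T_\alpha\to\tau_\alpha$ as $\kappa\to0$. This proves part 1.

Let $u(\tau)=\int_{\tau_1}^\tau\Gamma^{-1}$, which is the same for both modes. Equations (4) give
$$\frac1\Gamma=-\frac{m\dot m}{L-2}+\frac{(L-1)v^2}{\Gamma}+\frac{1}{s\Gamma}\frac{d(mv)}{d\tau}.$$
Now $1/\Gamma$ increases, $0\le mv\le m_0$, and $\int v^2\le\int v\le m_0/((L-2)s)$. Integrating, with the last term by parts, gives
$$u(\tau)=\frac{m_0^2-m(\tau)^2}{2(L-2)}+O\big(1/\Gamma(\tau)\big), \tag{5}$$
with a constant independent of $\kappa$.

Put $G=g^{2-2L}\ge1$ and $\theta=(L-2)/(L-1)$. Then
$$\Big(1+\frac{G^{-L/(L-1)}}{L-1}\Big)\dot G=\frac{\kappa R}{G},\qquad \Gamma=\frac\kappa2G^{-\theta}. \tag{6}$$
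So $du\ge2(\kappa^2R)^{-1}G^{1+\theta}dG$. Since $2+\theta\ge3\theta$, this implies
$$1/\Gamma\le2\kappa^{-1}\big(1+\tfrac32R\kappa^2u\big)^{1/3}.$$
Together with (5), this bounds $u$, so $T$ is finite. For $\kappa\ge1$ it gives
$$u(T_\alpha)=\tfrac12(L-2)s_\alpha^2(\tau_\alpha-\tau_1)^2+O(\kappa^{-1/3}),$$
which proves part 2.

For part 3, we have $m_0=1-s$. Use the time $t'=(L-2)(\tau-\tau_1)$ and let $L\to\infty$. By (6), $G\to\sqrt{1+2\kappa_0Rt'}$ locally uniformly. The lower bound on $v$ therefore converges to $v_\infty=\exp(-s^2(G-1)/(2R))$. By (4), $v$ exceeds that lower bound by at most $t'/((L-2)m(t'))$. Finally,
$$s\int_0^\infty v_\infty\,dt'=\frac{2/s+4R/s^3}{\kappa_0}=m_0\frac{\kappa^*(s)}{\kappa_0}.$$
If $\kappa_0<\kappa^*(s)$, then $m$ reaches zero at a bounded $t'$. If $\kappa_0>\kappa^*(s)$, then $m$ stays bounded away from zero on any fixed interval once $L$ is large. This proves part 3. $\square$

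For later use, $d(p^2-c^2)/dp=2s\Gamma cp^{2-L}$ is bounded. Thus
$$c/p=1-O(1/p). \tag{7}$$

## B Coordinates adapted to the first mode

### B.1 Conventions

Put $\delta=\sqrt\eta\lesssim\varepsilon^{1/2}$ and $\ell=\log(1/\varepsilon)$. Write $\Delta$ for a one-step increment. Inside $O(\cdot)$, vectors stand for their norms.

We follow $O(\eta^{-2})$ steps. On the event $\operatorname{tr}H>\ell^2$, replace $H$ by its conditional mean given that event. With probability tending to one, no step changes. The new $H$ has mean $I$, the same sign symmetries, bounded moments, and norm $O(\ell^2)$. Its second moments change by less than any power of $\varepsilon$.

We write $X\prec Y$, or $X=O_\prec(Y)$, if for each $c>0$ the bound $\|X\|\le\varepsilon^{-c}Y$ holds at all steps considered, with probability tending to one.

The symbol $[\![m;j]\!]$ denotes a term with conditional mean $O(m)$ and size $O(j)$. Bounds on size may contain a fixed power of $1+\|H\|$. A subscript $\prec$ means that $m$ and $j$ dominate the actual bounds in the sense of $\prec$.

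To *bootstrap* a list of conditions, we stop at the first violation. We then show that, with probability tending to one, the conditions still hold at that step.

**Lemma B.1.** *Let $X_0=0$ and $X_{k+1}=\Lambda_kX_k+\xi_{k+1}$, where the $\xi_k$ are martingale differences. Suppose that $\|\Lambda_k\|\le\lambda_k$ and $\|\xi_{k+1}\|\le j_k$, with $\Lambda_k,\lambda_k,j_k$ adapted. For $k=O(\eta^{-2})$,*
$$X_k\prec E_k:=\Big(\sum_{i<k}j_i^2\prod_{i<i'<k}\lambda_{i'}^2\Big)^{1/2}.$$

*Proof.* For $p\ge2$, a fixed vector $x$ and a centered $\xi$, the 2-smoothness of $L^p$ (see Pinelis, 1994) gives
$$(\mathbb E\|x+\xi\|^p)^{2/p}\le\|x\|^2+C_p(\mathbb E\|\xi\|^p)^{2/p}.$$
Put $Z_k=X_k/E_k$ and $\theta=\lambda_k^2E_k^2/E_{k+1}^2$, with $0/0=0$. Then
$$\mathbb E_k\|Z_{k+1}\|^p\le\big(\theta\|Z_k\|^2+(1-\theta)C_p\big)^{p/2}\le\|Z_k\|^p+C_p^{p/2}.$$
Take $p$ large, and apply Markov's inequality and a union bound. $\square$

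Initial values and other forcing terms are added by linearity. We also use a consequence of summation by parts. If $D_0=0$ and $D_{k+1}=\lambda_kD_k+e_k$ with scalars $\lambda_k\in[0,1]$, then
$$|D_k|\le2\max_{j\le k}\Big|\sum_{i<j}e_i\Big|. \tag{8}$$

### B.2 The coordinates

Split matrices into blocks indexed by $1$ and $\perp=\{2,3\}$. Write $M_\perp=\operatorname{diag}(s_2,s_3)$ and $h=H_{\perp1}$, so that $\mathbb Eh=0$ and $\mathbb Ehh^\top=I/b$.

For $0\le l\le L$, define $\phi_l,\psi_l\in\mathbb R^2$ by
$$W_l\cdots W_1e_1\propto(1,\phi_l),\qquad W_{>l}^\top e_1\propto(1,\psi_l).$$
Then $\phi_0=\psi_L=0$, and
$$W_l=P_lD_lP_{l-1}^{-1},\qquad P_l=\begin{pmatrix}1&-\psi_l^\top\\ \phi_l&I\end{pmatrix},\qquad D_l=\begin{pmatrix}g_l&0\\0&A_l\end{pmatrix}.$$
Collect the variables as
$$f=(y,z)=(\phi_L,\psi_0),\qquad \chi=(\phi_l,\psi_l)_{0<l<L},\qquad x=(f,\chi).$$
Then $(g,A,x)$ are smooth coordinates near block-diagonal networks with all $g_l>0$. Put
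$$\omega_l=\phi_l-\psi_l,\qquad \omega=(\omega_l)_{0<l<L},\qquad n=\|\omega\|+\|A\|\|x\|.$$
With $w=\prod_lg_l$, $r=1-w$ and $S=A_L\cdots A_1$,
$$W=\begin{pmatrix}w&wz^\top\\wy&S+wyz^\top\end{pmatrix}. \tag{9}$$
The gradient-flow field of the reduced network $A$ is $F_l(A)=A_{>l}^\top(M_\perp-S)A_{<l}^\top$.

### B.3 One step of SGD

A step changes each coordinate by $\eta$ times its derivative along $(V_l)$, denoted here by a dot, plus $\eta^2$ times a smooth remainder. Put $K=P_L^\top(M-W)HP_0^{-\top}$ and $\Xi_l=P_l^{-1}\dot P_l$. Substitution in (1) gives
$$\dot D_l+\Xi_lD_l-D_l\Xi_{l-1}=(P_l^\top P_l)^{-1}D_{>l}^\top KD_{<l}^\top(P_{l-1}^\top P_{l-1}).$$
All derivatives are therefore linear in $K_{11}$, $K_o=(K_{\perp1},K_{1\perp}^\top)$ and $F^H_l=A_{>l}^\top K_{\perp\perp}A_{<l}^\top$.

The off-diagonal block of $P_l^\top P_l$ is $\omega_l$. Keeping coefficients to first order in $x$,
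$$\begin{aligned}
g_l\dot\phi_l-A_l\dot\phi_{l-1}&=g_{<l}A_{>l}^\top K_{\perp1}-(w/g_l)K_{11}\omega_l+F_l^H\omega_{l-1},\\
g_l\dot\psi_{l-1}-A_l^\top\dot\psi_l&=g_{>l}A_{<l}K_{1\perp}^\top+(w/g_l)K_{11}\omega_{l-1}-(F_l^H)^\top\omega_l,\\
\dot A_l+\phi_l\dot\psi_l^\top A_l-A_l\phi_{l-1}\dot\psi_{l-1}^\top&=F_l^H+g_{<l}A_{>l}^\top K_{\perp1}\omega_{l-1}^\top-g_{>l}\omega_lK_{1\perp}A_{<l}^\top .
\end{aligned}\tag{10}$$
From (9),
$$\begin{gathered}
K_{11}=O(|r|+f),\qquad \mathbb EK_{11}=r+O(f^2),\qquad \mathbb EF^H=F+O(\|A\|^{L-1}f^2),\\
K_o=\big((M_\perp-S)h,\,0\big)+O(|r|+f),\\
\mathbb EK_o=\big({-wy}+(M_\perp-S)z,\ -wz+(M_\perp-S)^\top y\big)+O(f^3).
\end{gathered}\tag{11}$$

Four exact properties control the omitted terms.

**(S1)** Conjugation by $\operatorname{diag}(-1,1,1)$ preserves the law of a step. It negates $x$ and $K_o$, and fixes $g$, $A$, $K_{11}$ and $F^H$. So the mean increments of $g$ and $A$ are even in $x$, and those of $x$ are odd.

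**(S2)** Conjugation by $\operatorname{diag}(1,-1,1)$ also preserves the law. It negates the off-diagonal entries of each $A_l$.

**(S3)** On the set $\{A=0,\ \omega=0\}$, each hidden layer uses the single direction $(1,\phi_l)$. A step preserves these directions whatever $K$ is, so $A$ and $\chi$ do not move. By Taylor's theorem, a smooth function that vanishes on this set, and to order $j\ge1$ at $x=0$, is $O(nx^{j-1})$.

**(S4)** If $x=0$ and $r=0$, the updated layers are block lower triangular, so the remainder for $A$ is zero. With (S1) and (S3), this remainder is in general $[\![nx+\|A\||r|;\ n+\|A\||r|]\!]$.

Applying (S1) and (S3) to each coefficient gives
$$\begin{aligned}
\dot g_l&=(w/g_l)K_{11}+O(x)K_o+O(x^2)(K_{11},F^H),\\
\dot f&=\mathcal NK_o+O(x^2)K_o+O(x)(K_{11},F^H),\\
\dot\chi&=J\mathcal NK_o+O(nx)K_o+O(n)K_{11}+O(x)F^H,\\
\dot A&=F^H+\mathcal R(x,\dot f)+O(nx^2)K_o+O(nx)K_{11}+O(x^2)F^H .
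\end{aligned}\tag{12}$$
The matrices $\mathcal N$, $J$ and the bilinear map $\mathcal R$ are smooth in $(g,A)$, with $J=O(\|A\|)$ and $\mathcal R(x,\cdot)=O(n)$. Solving (10) at $x=0$ shows that $\mathcal N$ is block diagonal, with positive definite blocks
$$\sum_l\frac{g_{<l}}{g_lg_{>l}}A_{>l}A_{>l}^\top,\qquad \sum_l\frac{g_{>l}}{g_lg_{<l}}A_{<l}^\top A_{<l}.$$
These estimates are uniform when $x$ is small and $A$, $g_l$ and $1/g_l$ are bounded.

## C The first transition

**Lemma C.1.** *There is a stopping time $k_1$ with $\eta k_1=\varepsilon^{2-L}\tau_1+O_\prec(1)$ at which, after rotating the hidden layers,*
$$g_l-1\prec\eta,\quad f\prec\delta,\quad \chi\prec\varepsilon\delta,\quad A_l-\varepsilon\operatorname{diag}(p_2(\tau_1),p_3(\tau_1))\prec\varepsilon\eta .$$
*Until then $W=\operatorname{diag}(w,0,0)+o(1)$. Also $\varepsilon^{L-2}t_{\{1\}}\to\tau_1$ in probability.*

*Proof.* Put $\beta=w^{1/L}$, $\gamma=\eta\beta^{L-2}$ and $\sigma_k=\sum_{i<k}\gamma_i$. Let $k_1$ be the first step with $\sigma_k\ge\ell^2$. Until then, bootstrap
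$$\tau\le\tfrac12(\tau_1+\tau_2),\quad \|A\|\le C_0\varepsilon,\quad \tfrac12\varepsilon d_1\le\beta\le2,\quad \|x\|,\,|g_l/\beta-1|\le\varepsilon^{1/3},\quad \|\omega\|\le\varepsilon/\beta,$$
with $C_0$ large. Appendix B applies to the layers $W_l/\beta$, with $\gamma$ in place of $\eta$ and the same $K$. Note that $\sum\gamma^2\prec\eta$.

*Amplitude.* By (11) and (12),
$$\Delta\log\beta=\gamma(1-\beta^L)+\gamma\,[\![\max_l|g_l/\beta-1|+x^2+\eta;\ |r|+x+\eta]\!]. \tag{13}$$
Let $\bar\beta$ solve $d\log\bar\beta/d\sigma=1-\bar\beta^L$ from $\varepsilon d_1$. By (8), $\beta=\bar\beta(\sigma)(1+O(\varepsilon^{1/4}))$. Thus $\beta$ is increasing up to a constant factor, $r\ge-O(\varepsilon^{1/4})$, and $\sum\gamma\varepsilon/\beta=O(1)$.

*The variables $x$ and $\omega$.* At $A=0$ and $g_l=\beta$, the mean linearization of (10) in the time $\sigma$ is
$$\dot y=-y+M_\perp z,\qquad \dot z=-z+M_\perp y,\qquad \dot\phi_l=-r\omega_l,\qquad \dot\psi_l=r\omega_l\quad(0<l<L).$$
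It is symmetric, and negative semidefinite when $r\ge0$. The other mean terms are $O((\varepsilon/\beta+\varepsilon^{1/4})x)$, so the total growth factor is bounded. Lemma B.1 gives $x\prec\delta$.

By (S3),
$$\Delta\omega=-2\gamma r\omega+\gamma\,[\![\varepsilon^{1/4}\omega+\varepsilon x/\beta;\ \varepsilon/\beta]\!].$$
The growth factor from step $i$ to step $k$ is $O(\beta_i^2/\beta_k^2)$. Lemma B.1 therefore gives $\omega\prec\varepsilon\delta/\beta$.

*Balance.* The leading terms in (12) cancel in $g_{l+1}^2-g_l^2$, whose increment is $\beta^2\gamma[\![\eta;\delta]\!]_\prec$. Hence $g_l/\beta-1\prec\eta$.

*The reduced network.* For the rescaled layers, $n\prec\varepsilon\delta/\beta$. By (12) and (S3),
$$\Delta A=\eta F(A)+[\![\gamma\varepsilon\eta+\eta^2\varepsilon^{L-1};\ \gamma\varepsilon\delta+\eta\varepsilon^{L-1}]\!]_\prec .$$
The errors have partial sums $O_\prec(\varepsilon\eta)$, and $F$ has Lipschitz constant $O(\varepsilon^{L-2})$. By Grönwall's inequality, $A$ follows its gradient flow to within $O_\prec(\varepsilon\eta)$.

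*Time.* Equation (13) now gives $\Delta\beta^{2-L}=-(L-2)\eta(1-\beta^L)+\eta[\![\eta;1]\!]_\prec$. Since $\sum\eta\beta^L\lesssim\ell^2$,
$$\beta^{2-L}=(L-2)(\varepsilon^{2-L}\tau_1-t)+O_\prec(1).$$
This closes the bootstrap and gives both statements about time.

For $\sigma\ge\ell^2/2$, equation (13) contracts $\log\beta$ at rate at least $\gamma$. One application of Lemma B.1 gives $r\prec\delta$ for $\sigma\ge3\ell^2/4$. A second gives $r\prec\eta$ at $k_1$.

*Rotation.* At $k_1$, apply to hidden layer $l$ the smallest rotation taking the direction $(1,\phi_l)$ to $e_1$. SGD commutes with these rotations, and $W$ is unchanged. The new $\phi_l$ is zero and the new $\psi_l$ is $O(\omega_l)$. The blocks $g_l$ and $A_l$ are multiplied by factors $I+O(x^2)$. $\square$

## D Averaging out the learned mode

Restart the step count at $k_1$, and let $a$ be the running maximum of $\|A\|$. Fix $C_0$, and stop at the first violation of
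$$\begin{gathered}
k\le C_0\eta^{-2},\qquad a,\ g_l,\ 1/g_l\le C_0,\qquad \|M_\perp-S\|_{\rm op}\le\tfrac12(1+s_2),\\
\textstyle\sum\eta a^{L-2}\le\ell^2,\qquad \sum\eta\|F\|\le\sqrt\ell .
\end{gathered}\tag{14}$$
These conditions are verified in Appendices E and F. Define
$$B=\mathcal N\begin{pmatrix}I&-(M_\perp-S)\\-(M_\perp-S)^\top&I\end{pmatrix},\qquad \mathcal Ch=\mathcal N\binom{(M_\perp-S)h}{0}.$$
Both factors of $B$ are uniformly positive definite.

**Lemma D.1.** *We have $x\prec\delta$ and $r\prec\eta$. There is an adapted $\hat A=A+O_\prec(a\eta)$ such that*
$$\Delta\hat A=\eta F(\hat A)+\eta^2\mathcal D+\eta\mathcal M(f,h)+\eta\,[\![a\eta^2+a^{L-1}\eta;\ a\eta+a^{L-1}]\!]_\prec. \tag{15}$$
*The vector $\mathcal D$ and the bilinear map $\mathcal M$ are smooth in $(g,\hat A)$ and vanish at $\hat A=0$. The field $\mathcal D$ respects (S2). Their parts linear in $\hat A$ have the following properties.*

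*(a) $\mathcal D_L=-g_{<L-1}^2M_\perp^2\hat A_L/(2b)$, and $\mathcal D_l=0$ for $l<L$.*

*(b) Let $\hat A$ be diagonal. Let $\lambda$ be a linear functional of the off-diagonal entries, with coefficients $\lambda_{23},\lambda_{32}$ in layer $L$. If $\lambda_{23}(\hat A_L)_{33}\ne\lambda_{32}(\hat A_L)_{22}$, then the bilinear form $\lambda(\mathcal M)$ is nonzero.*

*Proof.* Put $\zeta=\chi-Jf$, $\tilde f=\mathcal N^{-1/2}f$ and $q=\|F\|+\|x\|^2+|r|+\eta$. Then $n\lesssim\|\zeta\|+a\|f\|$. Equations (11) and (12), with (S1) and (S3) for the remainders, give
$$\begin{aligned}
\Delta\tilde f&=-\eta\tilde B\tilde f+\eta[\![qx;\ 1]\!],\\
\Delta\zeta&=\eta[\![qn+\|F\|x;\ n(x+|r|)+a^{L-1}x+\eta a]\!],\\
\Delta r&=-\eta\Big(\sum_lw^2/g_l^2\Big)r+\eta[\![x^2+\eta;\ |r|+x+\eta]\!].
\end{aligned}\tag{16}$$
Here $\tilde B=\mathcal N^{-1/2}B\mathcal N^{1/2}$ is symmetric and uniformly positive definite. Bootstrap
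$$\|f\|\le\delta\varepsilon^{-1/10},\qquad \|\zeta\|\le a\delta\varepsilon^{-1/10},\qquad |r|\le\delta.$$

*Step 1: time averages.* Since $a\gtrsim\varepsilon$, conditions (14) give
$$\textstyle\sum\eta\|\zeta\|^2\lesssim\eta\,\varepsilon^{-1/5}\varepsilon^{3-L}\ell^2=o(1).$$
By (16),
$$\mathbb E_k\Delta\|\tilde f\|^2\le-c\eta\|f\|^2+C\eta q\|x\|^2+C\eta^2 .$$
Sum up to the stopping time. The part of $q\|x\|^2$ containing $F$ contributes $o(1)$, and the rest is $o(1)(\|f\|^2+\|\zeta\|^2)$. Hence $\mathbb E\sum\eta\|x\|^2=O(1)$.

The second derivative of $\sqrt{r^2+\eta^2}$ is at most $1/\eta$, so
$$\mathbb E_k\Delta\sqrt{r^2+\eta^2}\le-c\eta|r|+C\eta(\|x\|^2+\eta).$$
Thus $\mathbb E\sum\eta|r|=O(1)$. It follows that $\sum\eta q\le\sqrt\ell+O_P(1)$, and so $\exp(C\sum\eta q)\prec1$.

*Step 2: uniform bounds.* By Lemma B.1, the martingale contributions to $\tilde f$ and $\zeta$ are $O_\prec(\delta)$ and $O_\prec(a\delta^2\varepsilon^{-1/5})$ respectively. Hence
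$$\textstyle\|x_k\|\le O_\prec(\delta)+C\sum_{i<k}\eta q_i\|x_i\|,$$
and Grönwall's inequality gives $x\prec\delta$.

Since $\sum\eta\|F\|\lesssim a\ell^2$, the equation for $\zeta$ now gives
$$\textstyle\|\zeta_k\|\le O_\prec(a_k\delta)+C\sum_{i<k}\eta q_i\|\zeta_i\|.$$
Thus $\zeta\prec a\delta$ and $n\prec a\delta$. Lemma B.1 applied to the last line of (16) gives $r\prec\eta$. This closes the bootstrap.

*Step 3: the corrector.* Substitute $\chi=\zeta+Jf$ to write $\mathcal R(x,\cdot)=\mathcal R_1(\zeta,\cdot)+\mathcal R_2(f,\cdot)$, where $\mathcal R_2$ vanishes at $A=0$. Let $\mathcal E$ denote any error of the size allowed in (15). Step 2, equations (11), (12) and (16), and (S4) give
$$\begin{aligned}
\Delta A&=\eta F+\mathcal R_1(\zeta,\Delta f)+\mathcal R_2(f,\Delta f)+\mathcal E,\\
\Delta f&=\eta(-Bf+\mathcal Ch)+\eta[\![\delta^3+a^{L-1}\delta;\ \delta]\!]_\prec,\\
\Delta\zeta&=\eta[\![a\delta^3+a^{L-1}\delta;\ a\delta^2+a^{L-1}\delta]\!]_\prec,\\
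\Delta g&=\eta[\![\delta^2;\ \delta]\!]_\prec .
\end{aligned}\tag{17}$$
In particular, $\Delta A=\eta[\![a^{L-1}+a\delta^2;\ a^{L-1}+a\delta]\!]_\prec$. The second moment of $\Delta f$ is even in $x$, so
$$\mathbb E_k[\Delta f\Delta f^\top]=\eta^2\mathcal C\mathcal C^\top/b+O_\prec(\eta^3). \tag{18}$$

The eigenvalues of $B$ are positive. There is therefore a unique symmetric bilinear map $U$ solving the Lyapunov equation
$$2U(f,Bf)=\mathcal R_2(f,Bf)\quad\text{for all }f.$$
It is smooth in $(g,A)$, vanishes at $A=0$, and respects (S2). Define
$$\hat A=A-\mathcal R_1(\zeta,f)-U(f,f).$$
Expand its increment by the product rule. By (17), every term containing $\Delta\zeta$ or an increment of a coefficient is $\mathcal E$. For the coefficient $U$, this uses $\partial_gU=O(a)$.

The terms $\mathcal R_1(\zeta,\Delta f)$ cancel, and the Lyapunov equation cancels the terms containing $Bf$. By (18), what remains is (15), with
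$$\mathcal M=\mathcal R_2(f,\mathcal Ch)-2U(f,\mathcal Ch),\qquad \mathcal D=-\mathbb E\,U(\mathcal Ch,\mathcal Ch).$$
Replacing $A$ by $\hat A$ in $F$, $\mathcal M$ and $\mathcal D$ costs another $\mathcal E$.

*Step 4: the linear parts.* By (10), the only components of $Jf$ that are linear in $A$ are $(g_L/g_{L-1}^2)A_L^\top y$ in $\phi_{L-1}$ and $(g_1/g_2^2)A_1z$ in $\psi_1$. So the linear part of $\mathcal R_2(f,\dot f)$ is
$$(g_L/g_{L-1})^2\,\dot yy^\top A_L\ \text{ in layer }L,\qquad (g_1/g_2)^2A_1z\dot z^\top\ \text{ in layer }1,$$
and zero elsewhere.

At $A=0$, the matrix $B$ preserves the two planes $(y_\alpha,z_\alpha)$, and $\mathcal Ch=((g_{<L}/g_L)M_\perp h,\,0)$. The terms $\dot y_\alpha y_\alpha$ and $z_\alpha\dot z_\alpha$ have correctors $y_\alpha^2/2$ and $z_\alpha^2/2$. Mixed terms have correctors that are bilinear in the two planes. These contribute nothing to $\mathcal D$, because $\mathbb Eh_2h_3=0$. This proves (a).

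For (b), let $u$ be the coefficient of $y_2y_3$ in $\lambda(U(f,f))$. Up to nonzero factors, the coefficients of $y_3h_2$ and $y_2h_3$ in $\lambda(\mathcal M)$ are
$$(g_L/g_{L-1})^2\lambda_{23}(\hat A_L)_{33}-u,\qquad (g_L/g_{L-1})^2\lambda_{32}(\hat A_L)_{22}-u .$$
They cannot both vanish. $\square$

## E The plateau; proof of Proposition 3.1

Assign the slow time $\tau_1$ to step $k_1$, which is a shift of $O_\prec(\eta)$. Each step advances $\tau$ by $\eta^2/(b\kappa)$. Let $\bar A(\tau)$ have layers $\operatorname{diag}(p_2,p_3)$ for $l<L$, and last layer $\operatorname{diag}(c_2,c_3)$.

Suppose that $T_2\ne T_3$, and let $p$ be the $p_\alpha$ that blows up first. Fix a small $\nu>0$. Let $k_2$ be the first step at which $p\ge\varepsilon^{-\nu}$, and write $p_*$ for its value there. Constants $C$ in exponents do not depend on $\nu$. Up to $k_2$, bootstrap (14) and $\|\hat A/\varepsilon-\bar A\|\le1$.

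### E.1 The deterministic limit

Let $Q_l=\|W_{l+1}\|_F^2-\|W_l\|_F^2$. Since $\langle W_l,V_l\rangle$ does not depend on $l$,
$$\Delta Q_l=\eta^2\big(\|V_{l+1}\|_F^2-\|V_l\|_F^2\big). \tag{19}$$
On the present interval, $Q_l=g_{l+1}^2-g_l^2+O_\prec(\varepsilon)$. Also $V_l\prec\varepsilon^{1/2}$ for $l<L$, and
$$\|V_L\|_F^2=g_{<L}^2\|M_\perp h\|^2+O_\prec(\varepsilon^{1/2}),\qquad \mathbb E\|M_\perp h\|^2=R/b.$$
The differences $g_{l+1}^2-g_l^2$ and the product $w$ determine the positive $g_l$ smoothly. Thus (19) is an Euler scheme for (2). Lemma B.1 and Grönwall's inequality give
$$(g_1,\dots,g_L)=(g,\dots,g,g^{1-L})+O_\prec(\varepsilon^{1/2}).$$

By Lemma D.1(a), equation (15) for $\hat A/\varepsilon$ is an Euler scheme for a field whose restriction to diagonal matrices is (3). Its Lipschitz constant is $O(p^{L-2})$. By (7), $\int p^{L-2}d\tau=O(1+\nu\ell)$, so the Grönwall factor is $O(\varepsilon^{-C\nu})$. Hence
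$$\hat A/\varepsilon-\bar A\prec\varepsilon^{1/2-C\nu}. \tag{20}$$
For small $\nu$ and large $C_0$, this closes the bootstrap. The same argument applies on compact subintervals when $T_2=T_3$. With (9), it proves Proposition 3.1. $\square$

### E.2 The random angle

Let $X\in\mathbb R^{2L}$ list the off-diagonal entries of $\hat A/\varepsilon$. Let $\mathbf e\in\mathbb R^{2L}$ equal $1$ at entry $(3,2)$ of layer $1$ and at entry $(2,3)$ of layer $L$, and $0$ elsewhere.

**Lemma E.1.** *If $T_3<T_2$ and $\nu$ is small, then $X_{k_2}/(\delta p_*^\rho)$ converges in law to $Z\mathbf e$, where $Z$ is a centered Gaussian with positive variance.*

*Proof.* By (S2), the off-diagonal part of $\eta F+\eta^2\mathcal D$ is odd in $X$. In slow time it therefore equals $(\Lambda(\tau)+O_\prec(\varepsilon^{1/2-C\nu}))X$, where $\Lambda$ is the linearization of the limit field along $\bar A$. The initial value of $X$ and the last term of (15) contribute $O_\prec(\eta\varepsilon^{-C\nu})$.

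Let $\Phi$ be the propagator of $\Lambda$. Let $\bar{\mathcal M}_\tau$ be the off-diagonal part of the linear part of $\mathcal M$, evaluated on the limit trajectory. Lemma B.1 first gives $X\prec\delta\varepsilon^{-C\nu}$, and then
$$X_{k_2}=\eta\sum_{k<k_2}\Phi\big(\tau(k_2),\tau(k)\big)\,\bar{\mathcal M}_{\tau(k)}(f_k,h_k)+O_\prec(\delta\varepsilon^{1/2-C\nu}). \tag{21}$$

*The propagator.* Mode $2$ stays bounded up to $T_3$. By (7), $\Lambda=p^{L-2}(\Lambda_0+O(1/p))$, where $\Lambda_0$ is the Hessian of
$$s_2(X_L)_{23}(X_1)_{32}+s_3\sum_{l<L}(X_{l+1})_{32}(X_l)_{23}.$$
Its top eigenvalue $s_2$ is simple, with eigenvector $\mathbf e$.

In the time $\log p$, the equation for $p^{-\rho}X$ has matrix $\Lambda_0/s_3-\rho I+O(1/p)$. The constant part is negative semidefinite with kernel $\mathbb R\mathbf e$, and the perturbation is integrable. By variation of constants, $(p(\tau')/p(\tau))^\rho\Phi(\tau,\tau')$ is uniformly bounded. As $\tau\uparrow T_3$, it converges locally uniformly in $\tau'$ to $\mathbf e\lambda(\tau')^\top$, where
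$$\lambda(\tau')=\mathbf e/2+O(1/p(\tau')).$$

*The quadratic variation.* Let $\bar B$ and $\bar{\mathcal C}$ be the values of $B$ and $\mathcal C$ at $A=0$ and the limiting $g_l$. By (17) and (18),
$$\Delta(ff^\top)=-\eta(\bar Bff^\top+ff^\top\bar B^\top)+\eta^2\bar{\mathcal C}\bar{\mathcal C}^\top/b+\eta[\![\eta\varepsilon^{1/2};\ \delta]\!]_\prec .$$
Apply the inverse Lyapunov operator, which is deterministic and Lipschitz in $\tau$, and sum by parts. Uniformly in $k\le k_2$,
$$\sum_{i<k}\eta f_if_i^\top=\kappa\int_{\tau_1}^{\tau(k)}\Sigma\,d\tau+o_P(1),\qquad \bar B\Sigma+\Sigma\bar B^\top=\bar{\mathcal C}\bar{\mathcal C}^\top. \tag{22}$$
The matrix $\Sigma$ is positive definite, because the noise drives each $y_\alpha$, and $y_\alpha$ drives $z_\alpha$.

*The limit.* Divide (21) by $\delta p_*^\rho$. Each summand becomes $\delta$ times a bilinear function of $(f_k,h_k)$, with deterministic coefficients of size $O(p^{1-\rho})=O(1)$. Under the stopping rule of Lemma D.1, the summands tend to zero uniformly. By (22), their conditional covariances sum, in probability, to $v\,\mathbf e\mathbf e^\top$ for a constant $v$.

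These two conditions imply convergence to $N(0,v\,\mathbf e\mathbf e^\top)$ by the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1).

Near $T_3$, the quantity $\lambda_{23}c_3$ diverges while $\lambda_{32}c_2$ stays bounded. Lemma D.1(b) and the positivity of $\Sigma$ therefore give $v>0$. $\square$

## F The second transition; proof of Proposition 4.1

From step $k_2$ on, write $\hat A=\beta\Theta$ with $\sum_l\|\Theta_l\|_F^2=L$. Put $\gamma=\eta\beta^{L-2}$, $\sigma=\sum\gamma$ and $\mu=s_2-s_3$. Initially $\beta\asymp\varepsilon^{1-\nu}$.

We run until $\sigma=C_1\ell$, for a large constant $C_1$. Bootstrap (14), together with the condition that $\beta$ is at least half its running maximum. The number of steps is then $O_\prec(\varepsilon^\nu\eta^{-2})$.

### F.1 Direction and amplitude

Let $\Pi=\Theta_L\cdots\Theta_1$. Extend the function $\langle M_\perp,\Pi\rangle-\beta^L\|\Pi\|_F^2/2$ from the sphere so that it is homogeneous of degree zero in $\Theta$. Let $\mathcal V_\beta$ be its gradient. Equation (15) becomes
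$$\Delta\Theta=\gamma\mathcal V_\beta(\Theta)+\text{errors},\qquad \Delta\log\beta=\gamma\big(\langle M_\perp,\Pi\rangle-\beta^L\|\Pi\|_F^2\big)+\text{errors}. \tag{23}$$
There are three kinds of error.

- Martingale differences have size $j\prec\eta\delta+\gamma$, with $\sum j^2\prec\eta$.
- The term $\mathcal D$ contributes $O(\eta^2)$ per step, or $O_\prec(\varepsilon^\nu)$ in total. By (S2), its off-diagonal part is at most $O(\eta^2)$ times the off-diagonal part of $\Theta$.
- All other terms have norms summing to $O_\prec(\eta)$.

Put $u_\vartheta=e_3\cos\vartheta+e_2\sin\vartheta$ and $s(\vartheta)=u_\vartheta^\top M_\perp u_\vartheta$. Let $\Theta(\vartheta)$ have first layer $e_3u_\vartheta^\top$, last layer $u_\vartheta e_3^\top$, and middle layers $e_3e_3^\top$. This curve is invariant for the flow underlying (23), and on it
$$\frac{d\vartheta}{d\sigma}=\mu\sin\vartheta\cos\vartheta,\qquad \frac{d\log\bar\beta}{d\sigma}=s(\vartheta)-\bar\beta^L. \tag{24}$$
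Along (24), $s(\vartheta)$ is nondecreasing. Hence $\bar\beta^L\le s(\vartheta)$, and $\bar\beta$ increases. By (8), on any interval where $\Theta$ follows (24) to within $\varepsilon^c$ for some $c\le\nu$, we have
$$\log(\beta/\bar\beta)\prec\varepsilon^c. \tag{25}$$

The Jacobian of $\mathcal V_\beta$ is symmetric. At $\Theta(0)$ its eigenvectors do not depend on $\beta$, and its eigenvalues are as follows.

| Entries | Eigenvalues |
|---|---|
| $(\Theta_1)_{32},\ (\Theta_L)_{23}$ | $\mu$ on $\mathbf e$, and $-s_2-s_3$ |
| $(\Theta_l)_{23},\ (\Theta_{l+1})_{32}$ | $0$ and $-2(s_3-\beta^L)$ |
| all $(2,2)$ entries | $-(s_3-\beta^L)$ |
| all $(3,3)$ entries | $0$ and $-2(s_3-\beta^L)$ |

The eigenvalues at $\Theta(\pm\pi/2)$ are obtained by exchanging $s_2$ and $s_3$. The top eigenvalue is Lipschitz in $\Theta$, so at $\Theta(\vartheta)$ it is at most
$$\mu\cos^2\vartheta+C|\sin\vartheta\cos\vartheta|+C(\beta^L-s(\vartheta))_+. \tag{26}$$

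### F.2 SGD follows the invariant curve

Suppose first that $T_3<T_2$. From now on, let $X$ and $Y$ be the off-diagonal and diagonal parts of $\Theta-\Theta(0)$. Let $\vartheta_0=\langle X,\mathbf e\rangle/2$ at step $k_2$. By (7), (20) and Lemma E.1, at that step
$$Y=O(\varepsilon^\nu),\qquad X=\vartheta_0(\mathbf e+o_P(1)),\qquad |\vartheta_0|=\delta\,\varepsilon^{-\nu(\rho-1)}e^{O_P(1)}. \tag{27}$$
Choose $\nu$ small enough that $\vartheta_0\prec\varepsilon^\nu$.

*Linear phase.* Run until $\|X\|\ge\varepsilon^{\nu/3}$, and bootstrap $\|Y\|\le\varepsilon^{\nu/2}$. Comparing $\log\beta$ with (24) at $\vartheta=0$ by means of (8) gives $(\beta^L-s_3)_+\prec\varepsilon^{\nu/2}$. By the table, the linear equation for $Y$ has a bounded growth factor. Its nonlinear terms are $O(X^2+Y^2)$. Hence $Y\prec\varepsilon^{2\nu/3}$, which closes this bootstrap.

By (S2), the drift of $X$ is the linear map in the table plus terms proportional to $X$. The coefficients of those terms sum to $O_\prec(\varepsilon^{2\nu/3})$. By Lemma B.1, the additive errors contribute $O_\prec(\delta e^{\mu\sigma})$. By (27), this is smaller than $|\vartheta_0|e^{\mu\sigma}$ by a power of $\varepsilon$. Thus
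$$\|X\|\lesssim|\vartheta_0|e^{\mu\sigma},\qquad \langle X,\mathbf e\rangle/2=\vartheta_0e^{\mu\sigma}(1+o(1)).$$
The component of $X$ orthogonal to $\mathbf e$ has a bounded growth factor, so it is $O_\prec(\varepsilon^\nu)$. The phase therefore ends at a time $\sigma_1=O(\ell)$, with
$$\Theta=\Theta(\vartheta_1)+O_\prec(\varepsilon^{2\nu/3}),\qquad \vartheta_1=\vartheta_0e^{\mu\sigma_1}(1+o(1)),\qquad |\vartheta_1|\asymp\varepsilon^{\nu/3}.$$

*Nonlinear phase.* Let $\vartheta(\sigma)$ solve (24) with $\vartheta(\sigma_1)=\vartheta_1$. Bootstrap $\|\Theta-\Theta(\vartheta)\|\le\varepsilon^{\nu/4}$. We have
$$\mu\cos^2\vartheta=\frac{d}{d\sigma}\log|\sin\vartheta|,\qquad \int|\sin\vartheta\cos\vartheta|\,d\sigma\le\frac{\pi}{2\mu}.$$
By (25) and (26), the growth factor for $\Theta-\Theta(\vartheta)$ is therefore $O(1/|\vartheta_1|)$. Lemma B.1 gives
$$\Theta-\Theta(\vartheta)\prec\varepsilon^{\nu/3},$$
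which closes the bootstrap. The same bound holds before $\sigma_1$, where both points are that close to $\Theta(0)$.

If instead $T_2<T_3$, exchange hidden units $2$ and $3$. Then $\Theta=\Theta(\pi/2)+O(\varepsilon^\nu)$ at step $k_2$. The nonlinear-phase argument applies with $\vartheta\equiv\pi/2$ and a bounded growth factor.

*Verification of (14).* By (25), $\beta$ stays close to the bounded increasing function $\bar\beta$. This gives the conditions on $a$, on $\sum\eta a^{L-2}$, and on the running maximum of $\beta$.

Both $M_\perp$ and $\bar\beta^Lu_\vartheta u_\vartheta^\top$ are positive semidefinite with norm at most $s_2$. Hence $\|M_\perp-S\|_{\rm op}\le s_2+o(1)$.

By (19), each $Q_l$ changes by $o(1)$ during these steps. Since $A$ is bounded and $w=1+o(1)$, the $g_l$ remain in a fixed compact subset of $(0,\infty)$.

Finally, (24) gives
$$\sum\eta\|F\|\lesssim\int\bar\beta\,\big(s(\vartheta)-\bar\beta^L+|\sin\vartheta\cos\vartheta|\big)\,d\sigma+o(1)=O(1).$$
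All bootstraps are now closed.

### F.3 Conclusion

By (9), uniformly for $\sigma\le C_1\ell$,
$$W=\operatorname{diag}\big(1,\ \bar\beta^Lu_\vartheta u_\vartheta^\top\big)+o_P(1).$$
Before step $k_2$, both $w_2$ and $w_3$ are $o_P(1)$. For large $C_1$, the solution of (24) ends at $|\vartheta|=\pi/2-o(1)$ and $\bar\beta^L=s_2-o(1)$. The whole transition takes slow time $O_\prec(\varepsilon^\nu)$. This proves the limit for $t_{\{1,2\}}$, and part (ii) when $T_2<T_3$.

Now let $T_3<T_2$. Then $|\tan\vartheta|=e^{\mu(\sigma-\sigma_{\rm turn})}$, where by (27)
$$\sigma_{\rm turn}=\frac{L/2-1-\nu(\rho-1)}{\mu}\,\ell+O_P(1).$$
Growing at rate $s_3$, the amplitude $\bar\beta$ would reach order one at $\sigma_{\rm grow}=(1-\nu)\ell/s_3$. Since $\mu=s_3(\rho-1)$, the parameter $\nu$ cancels in the difference:
$$\sigma_{\rm turn}-\sigma_{\rm grow}=\frac{L/2-\rho}{\mu}\,\ell+O_P(1). \tag{28}$$

Suppose that $\rho>L/2$. The integral of $s(\vartheta)-s_3$ up to $\sigma_{\rm turn}$ is bounded. By (28), for each fixed $C$, we have $\bar\beta\to0$ uniformly up to $\sigma_{\rm turn}+C$. After that time, $\cos^2\vartheta\le e^{-2\mu C}$. Hence $\bar\beta^L\cos^2\vartheta\to0$ uniformly, which completes part (ii).

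Suppose that $\rho<L/2$. The function $v=\bar\beta^{-L}$ solves the linear equation $v'=L(1-s(\vartheta)v)$. Therefore $\bar\beta^L\lesssim e^{Ls_3(\sigma-\sigma_{\rm grow})}$ before $\sigma_{\rm grow}$. Between $\sigma_{\rm grow}$ and $\sigma_{\rm turn}$, the function $\bar\beta$ is bounded below and
$$|\bar\beta^L-s_3|\lesssim e^{-c(\sigma-\sigma_{\rm grow})}+e^{-c(\sigma_{\rm turn}-\sigma)}.$$
After $\sigma_{\rm turn}$, the pair $(|\vartheta|,\bar\beta^L)$ converges exponentially to $(\pi/2,s_2)$.

So $W$ enters the $\iota$-neighborhood of $M_{\{1,3\}}$ at $\sigma_{\rm grow}+O(1)$, with $w_2=o_P(1)$ until then. It lies in that neighborhood for all but a bounded part of the interval up to $\sigma_{\rm turn}$. It enters the $\iota$-neighborhood of $M_{\{1,2\}}$ at $\sigma_{\rm turn}+O(1)$. Since $dt=\beta^{2-L}d\sigma$,
$$t_{\{1,2\}}-t_{\{1,3\}}=s_3^{2/L-1}(\sigma_{\rm turn}-\sigma_{\rm grow})+O_P(1).$$
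Substituting (28) proves part (i). $\square$
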